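\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Short Proofs for Load Balancing with Sparse Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A load balancer that rarely hears from its servers has to route jobs using approximate queue lengths. The main theorem of Mendelson and Kuang states that an approximation error of order $o(n^{1/2})$ suffices for sub-diffusive balance and asymptotically optimal workload. It concerns a fixed number of servers over a finite horizon, with finite-variance renewal primitives, rates of order $n$, and an arrival rate that outweighs the differences between the service rates. We derive this theorem from two sample path inequalities and a union bound. No process-level limit theory is needed, and their assumption of bounded job sizes can be dropped.

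We also replace the proofs of their two quadratic communication bounds by one drift computation. For exponential service at rate $\mu$ and non-anticipating arrivals, their error-triggered protocol with threshold $x\ge2$ has mean time at least $x(x-1)/\mu$ between messages. This bound was previously known only under an infinite backlog.
\end{abstract}

\section{Introduction}

Sending each job to the shortest of several queues works well, but it requires the load balancer to know the queue lengths, and keeping them exact costs a message for every departure. \citet{MK} showed that far fewer messages are enough. In their design the load balancer maintains approximate queue lengths, the servers occasionally correct them, and each job joins the queue that appears shortest.

Their analysis has two parts. One bounds the communication needed for a given accuracy. The other, which they call their main theorem, shows that moderate accuracy yields asymptotically optimal performance. The proofs use the Skorokhod reflection map, exit time estimates, the functional central limit theorem and several stopping time constructions. This paper addresses the following question:
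\begin{center}
How little of this machinery do the results need?
\end{center}

\paragraph{Preview of Main Contributions} We reprove both parts from the definitions. Result numbers attributed to \citet{MK} refer to their May 2024 manuscript.
\begin{enumerate}
\item \emph{Approximation with sparse communication.} Under their error-triggered protocol, the signed error is the integer part of a process $Z$ that does not jump at arrivals. With exponential service and non-anticipating arrivals, the drift of $Z(Z-1)$ is at most the service rate, because idling of either the real or the emulated queue can only lower it. This one observation gives their Theorems 2.4 and 2.5, and removes the infinite backlog assumption from the latter.

\item \emph{Performance under state approximation.} Cut each arrival and service sequence into blocks of about $\varepsilon n^{1/2}$ terms. With finite variances, it is likely that \emph{every} block within the horizon has nearly its mean duration. This is the only probability in our proof of the main theorem (their Theorems 7.3, 7.6 and 7.7). The rest is one inequality for the queue lengths and one for the workload, each valid on every sample path. The same block estimate gives their Theorem 8.1 in a few lines.
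\end{enumerate}

\paragraph{Organization} Section \ref{sec:model} recalls the model and summarizes the results, and Section \ref{sec:related} compares our arguments with earlier ones. Section \ref{sec:ca} proves the communication bound. Section \ref{sec:ap}, which does not depend on Section \ref{sec:ca}, proves the main theorem. Section \ref{sec:cp} combines the two parts.

\paragraph{Notation} Let $[K]=\{1,\dots,K\}$, and let $\wedge$ and $\vee$ denote minimum and maximum. Processes are right continuous with left limits. We put $g(s,t]=g(t)-g(s)$ and $\|g\|_T=\sup_{0\le t\le T}|g(t)|$. For random variables $X_n\ge0$, the statement $X_n\in o(n^{1/2})$ means that $n^{-1/2}X_n\to0$ in probability.

\section{The CARE Model and Summary of Contributions}\label{sec:model}

\subsection{The CARE Model}

The model of \citet{MK} is named after its four components: Communication, Approximation, Resource allocation and Environment.

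\paragraph{Environment Component} There are $K$ non-idling FIFO servers with infinite buffers, and each job is routed on arrival to one of them. Server $i$ has mean service time $1/\mu_i$. Its queue length, including the job in service, is $Q_i(t)$. Its number of departures and its busy time up to time $t$ are $D_i(t)$ and $B_i(t)$.

\paragraph{Communication Component} Server $i$ reports its queue length, without delay, at times $t_i^1<t_i^2<\cdots$. The initial state is known, and we set $t_i^0=0$. If there is no $m$th message, then $t_i^m=\infty$. Let $M_i(t)$ count the messages in $(0,t]$. Under the pattern RT-$r$ a server reports every $1/r$ time units. Under DT-$x$ it reports after every $x$ departures. Under ET-$x$ it reports whenever its approximation error, defined next, reaches $x$.

\paragraph{Approximation Component} At time $t_i^m$ the load balancer starts an emulated FIFO queue with $Q_i(t_i^m)$ fresh jobs, and feeds it the same arrivals as server $i$. Its length is the approximation $\tilde Q_i$, and the approximation error is $|Q_i-\tilde Q_i|$. If $\tilde D_i$ counts emulated departures, then
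\begin{equation}\label{eq:error}
Q_i(t)-\tilde Q_i(t)=\tilde D_i(t_i^m,t]-D_i(t_i^m,t],\qquad t_i^m\le t<t_i^{m+1}.
\end{equation}
The \emph{basic} algorithm emulates no departures. \emph{MSR} gives every emulated job the service time $1/\mu_i$. \emph{MSR-$y$} does the same but allows only $y-1$ emulated departures between messages. Under an \emph{infinite backlog} neither queue ever idles, and the right side of \eqref{eq:error} defines the signed error.

\paragraph{Resource Allocation Component} Under JSAQ (Join the Shortest Approximated Queue), a job arriving at time $t$ goes to a server that minimizes $\tilde Q_i(t-)$. Ties may be broken in any way.

\subsection{Summary of Main Results}

\paragraph{The Communication-Approximation Link} Let $\F_t$ be the history of the system up to time $t$. Our first result allows any arrival process and any routing rule that cannot foresee service completions.

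\begin{assumption}[Exponential service, no anticipation]\label{ass:exp}
The service times at server $i$ are i.i.d.\ $\mathrm{Exp}(\mu_i)$ and remain memoryless given the history. That is, $D_i(t)-\mu_iB_i(t)$ is an $(\F_t)$-martingale.
\end{assumption}

\begin{theorem}\label{thm:comm}
Let $x\ge2$ be an integer and suppose Assumption \ref{ass:exp} holds. Under ET-$x$ with MSR, with a finite or an infinite backlog, the approximation error is always at most $x-1$, and
\begin{align}
\E[\,t_i^{m+1}-t_i^m\mid\F_{t_i^m}]&\ge\frac{x(x-1)}{\mu_i}\quad\text{on }\{t_i^m<\infty\},\quad m\ge0,\label{eq:gap}\\
\E[M_i(t)]&\le\frac{\E[D_i(t)]+1/4}{x(x-1)},\quad t\ge0.\label{eq:count}
\end{align}
\end{theorem}

Theorem 2.5 of \citet{MK} gives the bound \eqref{eq:gap} under an infinite backlog. Without that assumption, their Theorem 2.4 gives the smaller bound $(x/2-1)^2/\mu_i$ for $x\ge3$. They leave non-anticipation implicit, and use it when restarting the service process at a message time. Remark \ref{rem:foresight} shows that it cannot simply be omitted.

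\paragraph{The Approximation-Performance Link} When all rates are of order $n$, and under the rate and moment conditions of Section \ref{sec:ap}, Theorems \ref{thm:sddp} and \ref{thm:work} give the main theorem for JSAQ:
\[
\text{Error}\in o(n^{1/2})\ \Rightarrow\ \text{Queue differences}\in o(n^{1/2})\ \Rightarrow\ \text{Excess workload}\in o(n^{1/2}).
\]

\paragraph{Connecting Communication to Performance} Theorem \ref{thm:connect} verifies the first of these properties for each communication pattern, with suitable parameters. Corollary \ref{cor:all} applies both links to a single system with exponential service.

\section{Related Work}\label{sec:related}

\paragraph{State Approximation} Routing on approximate queue lengths with sparse updates was studied by \citet{BBL} in a many-server regime. \citet{AL} analyze routing on estimates built from delayed information in heavy traffic. The model and protocols used here are those of \citet{MK}, and we know of no proofs of their theorems other than their own.

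\paragraph{Communication Rates} \citet{MK} first estimate two exit times of a centered Poisson process. This takes two martingales, a uniform integrability lemma and a bound on the probability of exiting upwards. They then account for idling through the Lipschitz property of the Skorokhod map, which costs a factor of about four. We keep their idea of a compensated square, but center it at $1/2$ and apply it directly to the difference of the two queues. The other steps then become unnecessary. The principle that reflection does not increase the squared distance between two paths is familiar from \citet{Tanaka}.

\paragraph{Methodology on Sub-diffusive Analysis} \citet{AKM} established sub-diffusive balance in time-varying systems with exact state information, and \citet{MK} extended their method to JSAQ. Two ideas in Section \ref{sec:ap} are taken from the latter proof. One is to follow $KQ_i-\sum_jQ_j$ from the last arrival to a longest queue $i$. The other is that the excess workload cannot grow while all servers are busy.

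There, these ideas sit inside arguments by contradiction built on first passage times. The balance argument also needs a decomposition into events, Brownian limits of the primitives, tightness after a time change, and separate treatment of short and long intervals. The workload lower bound has its own induction, and a second tightness argument handles RT. We replace these steps by direct inequalities and Lemma \ref{lem:blocks}. The quantity in that lemma is a two-sided form of the burstiness parameter of \citet{Cruz}. The tail estimate \eqref{eq:tail} in its proof is classical \citep{BK}, and we include a derivation.

\section{The Communication-Approximation Link}\label{sec:ca}

We use one standard fact, the compensation formula \citep[Chapter II]{Bremaud}: under Assumption \ref{ass:exp}, $\E\int H\,dD_i=\mu_i\E\int H\,dB_i$ for every predictable $H$ with $\E\int|H|\,dB_i<\infty$.

\begin{proof}[Proof of Theorem \ref{thm:comm}]
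Drop the index $i$. The error moves in unit steps and is reset on reaching $x$, so it is at most $x-1$. Let $a(t)$ and $\tilde a(t)$ be the indicators that the real and the emulated queue are nonempty, and define
\[
Z(t)=\mu\int_{t^m}^t\tilde a(u)\,du-D(t^m,t],\qquad t^m\le t<t^{m+1}.
\]
The integer part of the first term is $\tilde D(t^m,t]$. By \eqref{eq:error}, $Q-\tilde Q=\floor Z$, and so $|Z|\le x$. If only the emulated queue is nonempty, then $Z<0$. If only the real queue is nonempty, then $Z\ge1$. Hence, at all times,
\begin{equation}\label{eq:sign}
(2Z-1)(\tilde a-a)\le0.
\end{equation}

Let $f(z)=z(z-1)\ge-1/4$. Between jumps, $f(Z)$ changes at rate $\mu(2Z-1)\tilde a$. A departure at time $u$ adds $2-2Z(u-)$ to it. A message resets $Z$ to $0$ from a value $z$ with $z\ge x$ or $z<1-x$, and so lowers $f(Z)$ by at least $x(x-1)$. Put $\rho=t^m$, and let $\theta$ be a stopping time with $\rho\le\theta\le\rho+t$. On $\{\rho<\infty\}$ we have $Z(\rho)=0$, and therefore
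\[
f(Z(\theta))+x(x-1)M(\rho,\theta]\le\mu\int_\rho^\theta(2Z-1)\tilde a\,du+\int_{(\rho,\theta]}\bigl(2-2Z(u-)\bigr)\,dD(u).
\]
Let $\E_\rho$ and $\PP_\rho$ denote conditioning on $\F_\rho$. Under $\E_\rho$, the compensation formula replaces $dD$ by $\mu a\,du$. With \eqref{eq:sign}, this gives
\begin{equation}\label{eq:drift}
\E_\rho\bigl[f(Z(\theta))+x(x-1)M(\rho,\theta]\bigr]
\le\mu\,\E_\rho\int_\rho^\theta\bigl[a+(2Z-1)(\tilde a-a)\bigr]du
\le\mu\,\E_\rho B(\rho,\theta].
\end{equation}
Taking $\rho=0$ and $\theta=t$ proves \eqref{eq:count}, since $\mu\E B(t)=\E D(t)$. Next let $\tau=t^{m+1}-t^m$ and take $\theta=\rho+(\tau\wedge t)$. Then \eqref{eq:drift} yields
\[
x(x-1)\PP_\rho(\tau\le t)-\tfrac14\PP_\rho(\tau>t)\le\mu\,\E_\rho\tau .
\]
Wherever $\E_\rho\tau<\infty$, the left side tends to $x(x-1)$ as $t\to\infty$. This proves \eqref{eq:gap}.
\end{proof}

\begin{remark}\label{rem:foresight}
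If arrivals may foresee service times, no positive bound of the form \eqref{eq:gap} holds. Start empty and release jobs one at a time, each after both queues have emptied, so that no message is sent. Continue until the next $2x$ service times sum to less than a given $\eta<1/\mu$, and release those jobs together. The first two messages are then less than $\eta$ apart.
\end{remark}

\section{The Approximation-Performance Link}\label{sec:ap}

\subsection{Diffusion Scale Model}\label{sec:scale}

We use the model of \citet[Section 7.1]{MK}. Fix $K$, a horizon $T$ and constants $\bar\mu_i>0$, and put $\bar\mu=\sum_i\bar\mu_i$ and $\bar\mu_{\min}=\min_i\bar\mu_i$. Let $A,S_1,\dots,S_K$ be independent renewal processes whose inter-event times are positive, with mean $1$ and finite variance.\footnote{For $A$, positivity and finite variance are implicit in \citet{MK}, who use unit jumps and a functional central limit theorem for this process.} The inter-event times of $S_i$ are the \emph{sizes} of the successive jobs sent to server $i$.

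The $n$th system starts empty, and its server $i$ works at rate $\mu_i^n=n\bar\mu_i$. Its arrival rate is $n\bar\lambda^n(t)$, where $\bar\lambda^n\ge0$ is deterministic and locally integrable. The arrival and departure processes are thus
\begin{equation}\label{eq:clocks}
A^n(t)=A\Bigl(n\int_0^t\bar\lambda^n(u)\,du\Bigr),\qquad D_i^n(t)=S_i\bigl(n\bar\mu_iB_i^n(t)\bigr).
\end{equation}
Let $\bar\lambda_{\min}$ and $\bar\lambda_{\max}$ be the infimum and supremum of $\bar\lambda^n(t)$ over all $n$ and $t\in[0,T]$. In this section the approximations $\tilde Q_i^n$ may be produced by any method. Define
\[
e_n=\max_i\|Q_i^n-\tilde Q_i^n\|_T,\qquad \Delta_n=\max_{i,j}\|Q_i^n-Q_j^n\|_T .
\]
The approximations are \emph{admissible} if $e_n\in o(n^{1/2})$. The property $\Delta_n\in o(n^{1/2})$ is called \emph{SDDP} (Sub-Diffusivity of the Deviation Process).

The \emph{nominal workload} $W_i^n(t)$ is the total remaining size of the jobs at server $i$. The benchmark is a single non-idling server of rate $n\bar\mu$ that starts empty and receives the same jobs, with the same sizes, at the same times. Denote its nominal workload by $\W^n$, and define the excess workload
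\[
G^n=\sum_iW_i^n-\W^n .
\]

\subsection{Main Approximation-Performance Link Results}

\begin{theorem}[SDDP]\label{thm:sddp}
Suppose that JSAQ is used, that the approximations are admissible, and that
\begin{equation}\label{eq:rates}
\bar\lambda_{\max}<\infty,\qquad \bar\lambda_{\min}>\bar\mu-K\bar\mu_{\min}.
\end{equation}
Then SDDP holds.
\end{theorem}

\begin{theorem}[Lower Bound and Asymptotic Optimality]\label{thm:work}
Under any routing rule, $G^n(t)\ge0$ for all $t\ge0$. If SDDP holds, then $\|G^n\|_T\in o(n^{1/2})$.
\end{theorem}

Together these form the main theorem of \citet{MK}. The first is their Theorem 7.3. The second contains their Theorems 7.6 and 7.7, the latter of which assumes bounded job sizes. For equal service rates, dividing $G^n$ by $n\bar\mu$ gives their Corollary 7.8 on actual workloads.

\subsection{Proofs}

\subsubsection{Blocks of Renewals}

For a counting process $N$ and $0<\delta<1$, let $b_\delta(N,L)$ be the least $b\ge0$ such that
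\begin{equation}\label{eq:burst}
(1-\delta)(v-u)-b\le N(u,v]\le(1+\delta)(v-u)+b\qquad\text{for all }0\le u\le v\le L .
\end{equation}

\begin{lemma}\label{lem:blocks}
For $N\in\{A,S_1,\dots,S_K\}$ and fixed $\delta\in(0,1)$ and $C>0$, we have $b_\delta(N,Cn)\in o(n^{1/2})$.
\end{lemma}

\begin{proof}
Let $R_m$ be the time of the $m$th renewal, with $R_0=0$. We first check that
\begin{equation}\label{eq:tail}
p_m:=\PP\bigl(|R_m-m|>\delta m/2\bigr)=o(1/m).
\end{equation}
The variable $Y_m=(R_m-m)^2/m$ has mean $\sigma^2=\operatorname{Var}(R_1)$. By the central limit theorem, it converges in law to a variable $Y$ with the same mean. For fixed $L>0$ and $m\ge8L/\delta^2$,
\[
\tfrac18\delta^2m\,p_m\le\E(Y_m-L)^+=\sigma^2-\E[Y_m\wedge L]\ \xrightarrow{m\to\infty}\ \sigma^2-\E[Y\wedge L].
\]
Letting $L\to\infty$ gives \eqref{eq:tail}.

Fix $\varepsilon>0$ and set $m=\lceil\varepsilon n^{1/2}\rceil$. Consider the first $\lceil2Cn/m\rceil=O(m)$ of the blocks $[R_{km},R_{(k+1)m}]$, $k\ge0$. By \eqref{eq:tail} and a union bound, with probability tending to one all of them have length within $\delta m/2$ of $m$. They then cover $[0,Cn]$. The linear interpolation of $N$ between their endpoints has slopes in $[1-\delta,1+\delta]$ and stays within $m$ of $N$. Hence $b_\delta(N,Cn)\le2m$, and $\varepsilon$ was arbitrary.
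\end{proof}

From here on we argue on a fixed sample path and omit the superscript $n$, except on $A^n$.

\subsubsection{Maximal Approximation Error and SDDP}

\begin{proof}[Proof of Theorem \ref{thm:sddp}]
By \eqref{eq:rates} there is a $\delta\in(0,1)$ with
\[
(1+\delta)\bar\mu\le(1-\delta)(\bar\lambda_{\min}+K\bar\mu_{\min}).
\]
Let $C=(\bar\lambda_{\max}\vee\bar\mu)T$, and let $b_n$ be the maximum of $b_\delta(N,Cn)$ over $N\in\{A,S_1,\dots,S_K\}$. By Lemma \ref{lem:blocks}, it suffices to show that
\begin{equation}\label{eq:balance}
\Delta_n\le2(K-1)(e_n+1)+(2K+1)b_n .
\end{equation}

Fix $t\le T$, let $i$ be a longest queue at time $t$, and put $F=\sum_j(Q_i-Q_j)$. All terms of $F(t)$ are nonnegative, so $F(t)$ bounds every queue length difference at time $t$. We may assume $Q_i(t)>0$. Let $s\le t$ be the last time a job was sent to $i$. JSAQ gives $Q_i(s-)-Q_j(s-)\le2e_n$ for all $j$. Since queues jump by at most one, $F(s)\le2(K-1)(e_n+1)$.

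Queue $i$ receives no job in $(s,t]$ and is nonempty at $t$, so its server is busy throughout. By \eqref{eq:clocks} and \eqref{eq:burst},
\begin{align*}
F(t)-F(s)&=\sum_jD_j(s,t]-A^n(s,t]-KD_i(s,t]\\
&\le\bigl[(1+\delta)\bar\mu-(1-\delta)(\bar\lambda_{\min}+K\bar\mu_{\min})\bigr]n(t-s)+(2K+1)b_n .
\end{align*}
The bracket is nonpositive, which proves \eqref{eq:balance}.
\end{proof}

\subsubsection{SDDP and Asymptotic Optimality}

\begin{proof}[Proof of Theorem \ref{thm:work}]
Each arrival adds the same work to both systems. So $G$ is continuous and piecewise linear, with $G(0)=0$ and slope
\[
G'=n\bar\mu\,\one_{\{\W>0\}}-n\sum_i\bar\mu_i\one_{\{Q_i>0\}} .
\]
Let $w$ be the supremum of $\sum_iW_i(t)$ over the times $t\le T$ at which some queue is empty. Where $G<0$ we have $\W>0$, so $G'\ge0$. Where $G>w$ no queue is empty, so $G'\le0$. Therefore
\[
0\le G\le w\quad\text{on }[0,T].
\]
As $T$ is arbitrary, the lower bound follows. When some queue is empty, each of the others holds at most $\Delta_n$ jobs. If job sizes are at most $c$, then $w\le c(K-1)\Delta_n$. This completes the proof under the hypotheses of \citet{MK}.

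For unbounded sizes, put $b_n'=\max_ib_{1/2}(S_i,(\bar\mu T+1)n)$. For $t\le T$ and $u=n\bar\mu_iB_i(t)$, the interval $(u,u+W_i(t)]$ contains exactly $Q_i(t)$ renewals of $S_i$. Thus \eqref{eq:burst} gives $W_i(t)\wedge n\le2(Q_i(t)+b_n')$. It follows that $w\le2K(\Delta_n+b_n')$ whenever $2(\Delta_n+b_n')<n$. By SDDP and Lemma \ref{lem:blocks}, $w\in o(n^{1/2})$.
\end{proof}

\section{Connecting Communication to Performance}\label{sec:cp}

It remains to check that the protocols produce admissible approximations. The following is Theorem 8.1 of \citet{MK}.

\begin{theorem}\label{thm:connect}
In the model of Section \ref{sec:scale}, each of these choices gives admissible approximations:
\begin{enumerate}
\item RT-$r_n$ with the basic, MSR or MSR-$y_n$ algorithm, where $r_n/n^{1/2}\to\infty$;
\item DT-$x_n$ with the basic or MSR-$y_n$ algorithm, where $x_n,y_n\in o(n^{1/2})$;
\item ET-$x_n$ with any choice of emulated service times, where $x_n\in o(n^{1/2})$.
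\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:error}, the error is at most the larger of the real and emulated departure counts since the last message. In the first case at most $1/r_n$ time has passed, so \eqref{eq:burst} gives
\[
e_n\le\frac{3\bar\mu n}{2r_n}+\max_ib_{1/2}(S_i,\bar\mu Tn),
\]
and Lemma \ref{lem:blocks} applies. In the second case $e_n\le x_n\vee y_n$, and in the third $e_n\le x_n$.
\end{proof}

Because Theorem \ref{thm:work} allows unbounded job sizes, it covers the exponential case, in which the quadratic communication bound holds.

\begin{corollary}\label{cor:all}
In the model of Section \ref{sec:scale}, suppose job sizes are exponential and \eqref{eq:rates} holds. Use JSAQ and ET-$x_n$ with MSR, where $x_n\ge2$ and $x_n\in o(n^{1/2})$. Then SDDP holds, $\|G^n\|_T\in o(n^{1/2})$, and
\[
\E\Bigl[\sum_iM_i^n(T)\Bigr]\le\frac{n\bar\mu T+K/4}{x_n(x_n-1)} .
\]
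\end{corollary}

\begin{proof}
The first two claims follow from Theorems \ref{thm:connect}, \ref{thm:sddp} and \ref{thm:work}. Assumption \ref{ass:exp} holds because the primitives are independent and routing uses only the past. Now sum \eqref{eq:count} over $i$ and use $\E D_i^n(T)\le n\bar\mu_iT$.
\end{proof}

\end{document}
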